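# Can Any Choice of Ranking Metric Keep the Ground-truth Labels Hidden?

Claude

*Autonomous unpublished manuscript*

## Abstract

An oracle that reports the AUC of a contestant's guesses leaks information about the test labels. The organizers of a contest might respond by switching to another ranking metric, by keeping its formula secret, or by showing only the order of the submissions instead of their scores. We prove that these measures, even when combined, gain at most a constant factor. A single polynomial-time attack recovers all $n$ binary labels with an expected $O(n/\log n)$ queries against *every* metric that strictly prefers a dominating ROC curve. The attack does not know the metric, sees only the order of its own scores, never errs, and tolerates rounding. Among attacks that see only this order, it is optimal up to a constant factor for each such metric. Even an oracle that invents its metric during the contest is defeated by $O(n/\log\log n)$ queries. Finally, among published metrics we identify the safest one: it is the AUC itself, exactly for one query and to first order for many.

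## 1 Introduction and Related Work

A datamining contest must tell contestants how well they are doing without telling them the test labels. Whitehill (2017) studied this tension for the Area Under the ROC Curve (AUC). He counted the labelings compatible with one reported value, and asked how quickly further queries could eliminate them. For an organizer, the underlying question is whether the leak is a defect of the AUC that a better scoring rule would repair.

**Ranking metrics**: Whitehill's count rests on the *left-swap*, which moves a positive example below an adjacent negative one. Every left-swap lowers the AUC. It also lowers average precision and normalized discounted cumulative gain (NDCG). We take this property as our only assumption about the metric.

This leaves the organizer much freedom. Suppose two submissions put four labels in the orders $0110$ and $1001$, from lowest guess to highest. Their ROC curves cross. The AUC declares a tie, average precision prefers the second, and other valid metrics prefer the first. A contestant who does not know the metric cannot interpret the comparison, and the ROC curves of unrelated submissions usually do cross. Exchanging adjacent examples is always informative, but it reveals only about one label per query. One might therefore expect a well-chosen secret metric to force $\Omega(n)$ queries. We show that none does.

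**Related work**: Whitehill (2016) gave attacks on AUC oracles. Aggarwal et al. (2021, 2022) reconstructed labels from the log-loss and from a broad class of losses that are sums over examples. Their results include polynomial-time attacks with $O(n/\log n)$ queries. These attacks use the formula of the loss, its numerical values, and a neutral guess that silences every example outside a small block. We have none of the three. The classical reconstruction theorems of Erdős and Rényi (1963) and Dinur and Nissim (2003) also concern known linear measurements.

The closest work on order-only feedback is by Doerr and Winzen (2014). They recover a hidden bit string with $O(n/\log n)$ queries when guesses are ordered by their number of correct bits. For an arbitrary strictly monotone function of the set of correct bits they obtain $O(n)$, and they show that this cannot be improved when bit $i$ has weight $2^{i-1}$. So the analogue of our main theorem fails in their setting. In ours the metric may treat *positions* arbitrarily, but the contestant decides which example occupies each position. We know of no earlier $o(n)$ bound for this problem.

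The partial order that all sensible ranking metrics respect is familiar in information retrieval (Moffat and Mackenzie, 2023). Leaderboards that withhold most comparisons, such as the Ladder (Blum and Hardt, 2015; see also Allouah and Duchi, 2026), lie outside our model.

**Contributions**: (1) Our main result is a universal attack that recovers all labels with $O(n/\log n)$ order-only queries to an unknown monotone metric (Theorem 1). Its core is a separation property of arbitrary increasing functions on a grid (Proposition 4). (2) We show that $o(n)$ queries suffice even if the oracle chooses its scores adaptively (Theorem 2). (3) When the metric and scores are public, we determine the largest number of queries that any monotone metric can force, including the leading constant, and show that the AUC attains it (Theorem 3).

## 2 Notation and Assumptions

The labels are $\mathbf y\in\{0,1\}^n$, with $n_1\ge1$ positives and $n_0\geq 1$ negatives. A *query* is a vector of distinct real guesses. We identify it with the permutation $\pi$ that lists the examples from the lowest guess (left) to the highest (right). Its *word* is $\mathbf y_\pi=(y_{\pi(1)},\dots,y_{\pi(n)})$. For a word $\mathbf z$, let $h(\mathbf z)$ count the pairs in which a $1$ lies to the left of a $0$. The AUC is then $1-h(\mathbf z)/(n_0n_1)$.

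The *score* of $\pi$ is $M(\mathbf y_\pi)$ for some function $M:\{0,1\}^n\to\mathbb R$. Until Section 5 the feedback is *order-only*: for any two of its queries, the contestant learns which scored higher or that they tied. The contestant knows neither $M$ nor $n_1$.

We write $\log$ for $\log_2$, $\mathbf e_u$ for a unit vector, and $\mathbf 1_S$ for the indicator vector of a set $S$.

## 3 Monotone Ranking Metrics

A *left-swap* replaces adjacent entries $01$ by $10$, and raises $h$ by one (Whitehill, 2017). Write $\mathbf z'\preceq\mathbf z$ if zero or more left-swaps turn $\mathbf z$ into $\mathbf z'$. For words with equally many $1$s, this says that the ROC curve of $\mathbf z'$ is nowhere above that of $\mathbf z$.

Exchanging a $1$ with a $0$ that lies $r$ positions to its left amounts to $r$ left-swaps. To see this, take the $1$s of that segment from left to right. Move the first into the place of the $0$, and each later one into the place vacated by its predecessor.

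**Definition 1.** Let $\Delta\ge1$ be an integer. The function $M$ is a **monotone metric of resolution $\Delta$** if $\mathbf z'\preceq\mathbf z$ implies $M(\mathbf z')\le M(\mathbf z)$, with strict inequality whenever also $h(\mathbf z')-h(\mathbf z)\ge\Delta$.

**Example 1.** The AUC, average precision and untruncated NDCG have resolution $1$. So do the negated log-loss and Brier score, once the contestant fixes $n$ distinct guesses in $(0,1)$ and only permutes them. The AUC rounded to a multiple of $\gamma$ has resolution $\lfloor\gamma n^2/4\rfloor+1$.

We begin with a slow way to learn labels. A *pivot* consists of an identified positive example $a$, an identified negative example $b$, and two queries that differ by exchanging $a$ and $b$ and have different scores.

**Proposition 1.** *Let $M$ be a monotone metric of resolution $\Delta$.*

*(a) Given a set $A$ of at least $2\Delta$ examples, $\Delta+1+\lceil\log n\rceil$ queries either prove that all members of $A$ have the same label or produce a pivot with $a,b\in A$.*

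*(b) Given a pivot, two queries reveal the label of any other example.*

*Proof.* (a) Submit a query with $A$ in consecutive positions. Then, $\Delta$ times, move the left-most member of $A$ to the right end of $A$ and submit again. If the labels in $A$ agree, so do all the scores.

Suppose they do not agree, and fix a label held by at least $\Delta$ members. Moving an example past $r$ examples of the opposite label performs or undoes $r$ left-swaps, according to its own label. If some moved example lacks the fixed label, then $r\ge\Delta$ and that move changes the score. Otherwise all $\Delta$ moves act in the same direction with $r\ge1$, so the first and last scores differ.

In both cases some move changes the score. Binary search on the destination of the moved example finds two queries with different scores that differ by exchanging adjacent members of $A$. These members have different labels, and the positive one is on the right in the higher-scoring query.

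(b) To test an example $c$, exchange it with $a$ in both queries of the pivot. If $c$ is positive, the two words are unchanged and their scores differ. If $c$ is negative, the two words coincide and their scores tie. ∎

## 4 Recovering the Labels without Knowing the Metric

**Intuition**: We first learn a few labels by Proposition 1 and build a measuring instrument from those examples. The unknown examples are stored in *cells*, separated by *pads* of known examples. To read $j$ unknown examples at once, we move them from their cell into $j$ different pads. We compare the resulting score with reference scores for all $2^j$ label patterns. The references are made by rearranging known examples only, so they can be reused for every group in the cell. This allows $j$ to be of order $\log n$.

The difficulty is that removing examples also changes the cell in an unknown way, and the metric may react strongly to that change. Monotonicity confines the score of each pattern to an interval, but different intervals may overlap. The main step shows that no metric can be that sensitive to all cells at once. After a random shift of the pads, each positive example is recognized with probability close to one half or better, on average over the cells.

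Fix an integer $j\ge10$ and put
$$N=4^j,\quad W=3N^3,\quad L=NW,\quad Q=N^5,\quad \Lambda=5Q,\quad R=(L+1)\Lambda .$$
Note that $R\le20N^9\le2^{20j}$. Let $\mathcal X=\{-2Q,\dots,2Q\}^L$.

### 4.1 Cells, pads and probes

**Definition 2.** A **layout** divides the positions into consecutive segments
$$P_0\ C_1\ P_1\ C_2\ \cdots\ C_L\ P_L .$$
Each **cell** $C_v$ holds a fixed list of at least $\Delta$ examples. Each **pad** $P_v$ has length $2\Lambda$, and together the pads hold $R$ known positives and $R$ known negatives.

For $\mathbf x\in\mathcal X$, set $x_0=x_{L+1}=0$. The query $\pi(\mathbf x)$ fills each pad $P_v$ with negatives followed by exactly $\Lambda+x_v-x_{v+1}$ positives. Its word is $\mathbf z(\mathbf x)$ and its score is $f(\mathbf x)$.

The pad counts lie between $Q$ and $9Q$ and sum to $R$. Hence the contestant can form $\pi(\mathbf x)$ without knowing the labels in the cells.

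**Example 2.** With the toy values $L=\Lambda=2$,
$$\mathbf z(0,0)=0011\ C_1\ 0011\ C_2\ 0011,\qquad \mathbf z(1,0)=0001\ C_1\ 0111\ C_2\ 0011 .$$

Let $\mathbf x\in\{1,\dots,Q\}^L$ and $\tau_1,\dots,\tau_j\in\{0,\dots,N-1\}$. For a cell index $u$ and a pattern $\mathbf p\in\{0,1\}^j$, define
$$\mathbf x^{u,\mathbf p}=\mathbf x+\sum_{i=1}^j p_i\big(\mathbf 1_{\{1,\dots,\tau_iW\}}-\mathbf 1_{\{1,\dots,u-1\}}\big),\qquad I(u,\mathbf p)=\big[f(\mathbf x^{u,\mathbf p}-j\mathbf e_u),\ f(\mathbf x^{u,\mathbf p})\big].$$
Here and below, every argument of $f$ has its coordinates between $1-2j$ and $Q+N+j$, and so lies in $\mathcal X$.

**Definition 3.** Suppose the $\tau_i$ are distinct, and let $c_1,\dots,c_{j'}$ be $j'\le j$ examples in cell $C_u$. Their **probe** is the query obtained from $\pi(\mathbf x)$ by exchanging each $c_i$ with the right-most negative in pad $P_{\tau_iW}$. Their **pattern** $\mathbf p$ has $p_i=y_{c_i}$ for $i\le j'$ and $p_i=0$ for $i>j'$.

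**Proposition 2.** *The function $f$ is strictly increasing in each coordinate. The score of a probe from cell $C_u$ with pattern $\mathbf p$ lies in $I(u,\mathbf p)$.*

*Proof.* Lowering $x_v$ by one exchanges a $1$ in $P_v$ with a $0$ in $P_{v-1}$. The cell $C_v$ lies between them, so this amounts to more than $\Delta$ left-swaps. The first claim follows.

Let $\mathbf w$ be the word of the probe and let $r=\sum_ip_i$. Compare two modifications of $\mathbf z(\mathbf x)$:

- To obtain $\mathbf w$, we add $p_i$ ones to pad $P_{\tau_iW}$ for each $i$, and remove $r$ ones from $C_u$.
- To obtain $\mathbf z(\mathbf x^{u,\mathbf p})$, we add the same ones, and remove $r$ ones from $P_{u-1}$.

In both words every pad has the form $0\cdots01\cdots1$. Hence $\mathbf w$ arises from $\mathbf z(\mathbf x^{u,\mathbf p})$ by moving $r$ ones leftward, from $C_u$ to $P_{u-1}$. Likewise $\mathbf z(\mathbf x^{u,\mathbf p}-r\mathbf e_u)$ arises from $\mathbf w$ by moving $r$ ones leftward, from $P_u$ to $C_u$. Therefore
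$$f(\mathbf x^{u,\mathbf p}-j\mathbf e_u)\le f(\mathbf x^{u,\mathbf p}-r\mathbf e_u)\le M(\mathbf w)\le f(\mathbf x^{u,\mathbf p}).\qquad∎$$

### 4.2 Separating the intervals

In this subsection $f:\mathcal X\to\mathbb R$ is any fixed function that is strictly increasing in each coordinate. Let $\mathbf x$ be uniform on $\{1,\dots,Q\}^L$, and let $\tau,\tau_1,\dots,\tau_j$ be uniform on $\{0,\dots,N-1\}$, all independent. The law of $\mathbf x$ is almost shift-invariant: for a fixed integer vector $\mathbf s$, the total variation distance satisfies
$$d_{\rm TV}(\mathbf x,\mathbf x+\mathbf s)\le\|\mathbf s\|_1/Q.\tag{1}$$

Divide the coordinates into the $N$ blocks $B_t=\{tW+1,\dots,(t+1)W\}$, for $0\le t<N$. Put $D=N+j$ and
$$\beta_u=\Pr\big[f(\mathbf x+\mathbf 1_{B_\tau})\le f(\mathbf x+D\mathbf e_u)\big].$$
This is the probability that $D$ steps in coordinate $u$ are worth at least one step in every coordinate of a random block.

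**Proposition 3.** $\displaystyle\frac1L\sum_{u=1}^L\beta_u\le\frac12+\frac8N$.

*Proof.* Choose $u$ uniformly from $\{1,\dots,L\}$, and independently choose $v$ uniformly from $B_\tau$. Then $u$ and $v$ are independent uniform coordinates, and they are independent of $\mathbf x$. By symmetry, $f(\mathbf x+D\mathbf e_v)<f(\mathbf x+D\mathbf e_u)$ has probability at most $1/2$. It remains to show that the event
$$f(\mathbf x+\mathbf 1_{B_\tau})\le f(\mathbf x+D\mathbf e_v)\tag{2}$$
has probability at most $8/N$.

Choose uniformly random disjoint sets $S_1,\dots,S_D\subseteq B_\tau\setminus\{v\}$, each of size $N^2$. They fit because $DN^2\le2N^3<W$. For $0\le r\le D$ let
$$\mathbf a_r=\mathbf x+(D-r)\mathbf e_v+\mathbf 1_{S_1\cup\dots\cup S_r}.$$
If (2) holds, then $f(\mathbf a_0)\ge f(\mathbf x+\mathbf 1_{B_\tau})>f(\mathbf a_D)$. So $f(\mathbf a_{r-1})>f(\mathbf a_r)$ for some $r$. With $\mathbf b_r=\mathbf a_{r-1}-\mathbf e_v$, this says that $f(\mathbf b_r+\mathbf e_v)>f(\mathbf b_r+\mathbf 1_{S_r})$, and hence
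$$f(\mathbf b_r+\mathbf e_v)>f(\mathbf b_r+\mathbf e_{v'})\quad\text{for all }v'\in S_r.\tag{3}$$

Fix $r$. The shift $\mathbf b_r-\mathbf x$ is independent of $\mathbf x$ and has $\ell_1$-norm at most $W$. Condition on $v$ and the sets and apply (1): replacing $\mathbf b_r$ by $\mathbf x$ changes the probability of (3) by at most $W/Q=3/N^2$.

After this replacement, condition instead on $\mathbf x$ and on the set $S_r\cup\{v\}$. Then $v$ is uniform in that set, and at most one member can strictly beat all the others. Thus (3) has probability at most $1/N^2+3/N^2$. Summing over the $D\le2N$ values of $r$ gives $8/N$. ∎

**Proposition 4.** *Fix $u$, a pattern $\mathbf p$, and an index $i$ with $p_i=1$. The probability that $I(u,\mathbf p)$ meets some $I(u,\mathbf p')$ with $p'_i=0$ is at most*
$$\beta_u+\frac{6j}N+\frac{2j+1}{2^j}.$$

*Proof.* Write $\mathbf e=\mathbf e_u$ and $\mathbf a=\mathbf x^{u,\mathbf p}$. For a pattern $\mathbf p'$ with $p'_i=0$, write $\mathbf a'=\mathbf x^{u,\mathbf p'}$. Consider three kinds of event:

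- $E_1$: $\ f(\mathbf a-j\mathbf e+\mathbf 1_{B_{\tau_i}})\le f(\mathbf a+N\mathbf e)$.
- $E_2(\mathbf p')$: $\ f(\mathbf a'-j\mathbf e)\le f(\mathbf a)$ and $f(\mathbf a+N\mathbf e)<f(\mathbf a')$.
- $E_3(\mathbf p')$: $\ E_1$ fails and $f(\mathbf a-j\mathbf e)\le f(\mathbf a')\le f(\mathbf a+N\mathbf e)$.

If $I(u,\mathbf p)$ meets $I(u,\mathbf p')$, then $f(\mathbf a'-j\mathbf e)\le f(\mathbf a)$ and $f(\mathbf a-j\mathbf e)\le f(\mathbf a')$. So one of the three events occurs. The event $E_1$ may have constant probability, but it does not depend on $\mathbf p'$ and is counted only once.

**The event $E_1$**: With $\mathbf b=\mathbf a-j\mathbf e$, it reads $f(\mathbf b+\mathbf 1_{B_{\tau_i}})\le f(\mathbf b+D\mathbf e)$. Given $\tau_1,\dots,\tau_j$, the shift $\mathbf b-\mathbf x$ is fixed and has $\ell_1$-norm at most $2jL$. By (1),
$$\Pr[E_1]\le\beta_u+2jL/Q=\beta_u+6j/N.$$

**The event $E_2(\mathbf p')$**: Condition on everything except $x_u$. Let $\varphi(s)$ and $\psi(s)$ be the values of $f(\mathbf a)$ and $f(\mathbf a')$ when $x_u$ is set to $s$. Both functions are strictly increasing. If the event occurs at $x_u=s$, then
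$$\psi(s-j)\le\varphi(s')<\psi(s)\tag{4}$$
for all $N+1$ values $s'\in\{s,\dots,s+N\}$.

On the other hand, a given $s'\in\{1,\dots,Q+N\}$ satisfies (4) with at most $j$ values of $s$. Indeed, two such values $s_1\le s_2-j$ would give $\varphi(s')<\psi(s_1)\le\psi(s_2-j)\le\varphi(s')$. Counting the pairs $(s,s')$ yields
$$\Pr[E_2(\mathbf p')]\le\frac{j(Q+N)}{(N+1)Q}\le\frac{2j}N .$$

**The event $E_3(\mathbf p')$**: Condition on everything except $\tau_i$. This fixes $\mathbf a'$, because $p'_i=0$. Let $\mathbf a(t)$ be the value of $\mathbf a$ when $\tau_i=t$. Because $p_i=1$, we have $\mathbf a(t')\ge\mathbf a(t)+\mathbf 1_{B_t}$ coordinatewise whenever $t'>t$. If the event occurs at $t$, then for every $t'>t$,
$$f(\mathbf a(t')-j\mathbf e)\ge f(\mathbf a(t)-j\mathbf e+\mathbf 1_{B_t})>f(\mathbf a(t)+N\mathbf e)\ge f(\mathbf a'),$$
so it does not occur at $t'$. It therefore occurs for at most one value of $\tau_i$, and $\Pr[E_3(\mathbf p')]\le1/N$.

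Summing the last two bounds over at most $2^j$ patterns gives $2^j(2j+1)/N=(2j+1)/2^j$. ∎

### 4.3 The attack

Suppose the contestant knows $R$ positives, $R$ negatives, and at least $\Delta L$ further labels. Call the examples whose labels it has not yet determined *unknown*. A **positive pass** has four steps.

1. Build a layout. Put $\Delta$ known examples in each cell, and put any other known examples not needed for the pads in $C_1$. Send each unknown example to an independent, uniformly random cell. In each cell, split the unknown examples into groups of size $j$ and at most one smaller group. The layout stays fixed during the pass.
2. Draw $\mathbf x,\tau_1,\dots,\tau_j$ as in Section 4.2. If two of the $\tau_i$ coincide, end the pass.
3. For every $u$ and $\mathbf p$, submit the two queries whose scores are the endpoints of $I(u,\mathbf p)$.
4. Submit the probe of every group. For a group in $C_u$, declare its $i$th member positive if $p'_i=1$ for every $\mathbf p'$ such that $I(u,\mathbf p')$ contains the probe's score.

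Step 4 uses only comparisons between scores.

**Proposition 5.** *Suppose $V$ examples are unknown and $U$ of them are positive. A positive pass makes at most $V/j+L+2^{j+1}L$ queries and makes no false declaration. The expected number of unknown positives after the pass is at most $\frac34U+2L$.*

*Proof.* The query count is immediate. By Proposition 2, the true pattern is among those considered in step 4, so every declaration is correct.

Condition on step 1. This fixes $f$, the numbers $\beta_u$, the groups and their patterns. Let $U_u$ be the number of unknown positives in $C_u$. Two of the $\tau_i$ coincide with probability at most $j^2/N$. By Propositions 2 and 4, a given unknown positive in $C_u$ is therefore missed with probability at most
$$\beta_u+\frac{6j+j^2}N+\frac{2j+1}{2^j}\le\beta_u+0.1 .$$
By Proposition 3 and $0\le\beta_u\le1$, the expected number missed is at most
$$\sum_uU_u(\beta_u+0.1)\le0.61\,U+\sum_u|U_u-U/L| .$$
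The right side no longer involves $f$, so we can average it over step 1. Each $U_u$ is binomial with mean $U/L$ and variance at most $U/L$. The last sum thus has expectation at most $\sqrt{LU}\le U/8+2L$, and $0.61+1/8<3/4$. ∎

Complementing all labels reverses $\preceq$. So $\mathbf z\mapsto-M(\mathbf 1-\mathbf z)$ is again a monotone metric of resolution $\Delta$, and its scores for the labels $\mathbf 1-\mathbf y$ are the negatives of the real scores. A positive pass for this mirrored problem is a **negative pass**. It finds unknown negatives with the same guarantees.

**Theorem 1.** *There is a randomized polynomial-time attack that is given only $n$ and an integer $1\le\Delta\le n/2$, receives order-only feedback, and has the following property. For every monotone metric of resolution $\Delta$ and every $\mathbf y$, it always outputs $\mathbf y$, and its expected number of queries is*
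$$O\!\left(\frac n{\log(n/\Delta)}\right),$$
*with an absolute implied constant.*

*Conversely, for every metric, an always-correct attack with order-only feedback needs at least $(1-o(1))\,n/\log n$ expected queries on some $\mathbf y$, even if it knows the metric.*

In particular, if $\Delta\le n^{1-\varepsilon}$ for a fixed $\varepsilon>0$, then the order-only query complexity of every monotone metric is $\Theta(n/\log n)$.

*Proof.* Let $j=\lfloor\frac1{40}\log(n/\Delta)\rfloor$. If $j<10$, then $\log(n/\Delta)$ is bounded, and Proposition 1 recovers all labels with $O(n)$ queries. So assume $j\ge10$. Then $R\le2^{20j}\le\sqrt{n/\Delta}$.

*Setup.* Apply Proposition 1(a) to the set of unknown examples $R$ times. Each pivot identifies a new positive and a new negative. The first application yields a pivot because both classes are present. If a later one reports that all remaining labels agree, we finish by Proposition 1(b). Otherwise we learn $\Delta L$ more labels by Proposition 1(b). There are enough examples for all of this, since $2R+2\Delta+\Delta L\le5\Delta R\le n$. The cost is
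$$O(R\Delta+R\log n)=O\big(n2^{-20j}+\sqrt n\log n\big)=O(n/j).$$

*Main phase.* Run $j$ rounds, each consisting of a positive pass and a negative pass. Let $V_r$ be the number of unknown examples after $r$ rounds. Proposition 5 gives $\mathbb EV_{r+1}\le\frac34\mathbb EV_r+4L$, and so
$$\mathbb EV_r\le(3/4)^rn+16L .$$
The expected cost of all rounds is $O(n/j+j2^jL)$. This is $O(n/j)$, because $j2^jL\le R\le\sqrt n$.

*Finish.* Determine the remaining labels by Proposition 1(b), at expected cost $2\,\mathbb EV_j=O(n/j)$.

No step can assign a wrong label. The running time is polynomial because $2^j$, $L$ and $R$ are at most $\sqrt n$.

For the converse, fix the attack's random choices. There are at most $k^k$ orderings of $k$ scores, allowing ties, so at most $k^k$ labelings can be identified within $k$ queries. For $k\le(1-\varepsilon)n/\log n$, this is a vanishing fraction of the $2^n-2$ labelings. Averaging over the labelings and the random choices completes the proof. ∎

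### 4.4 Oracles that choose the metric adaptively

So far the metric was fixed before the contest. Now let the oracle choose each score by any rule, knowing $\mathbf y$, the attack's code and all queries so far. Call it **consistent** if every two *submitted* queries satisfy the conditions of Definition 1.

**Theorem 2.** *Let $\Delta\le n/(\log n)^3$. There is a randomized polynomial-time attack with order-only feedback that always recovers $\mathbf y$ from any consistent oracle, with $O(n/\log\log n)$ expected queries.*

*Proof.* We may assume that $n$ is large. Run the attack above with $j=\lfloor\frac1{10}\log\log n\rfloor$. Then $R\le(\log n)^2$, so the setup costs $O(n/\log n)$ queries. Also $L\le3(\log n)^{4/5}$ and $Q\le\log n$, so $|\mathcal X|=(4Q+1)^L=n^{o(1)}$.

In each pass, submit $\pi(\mathbf x)$ for *every* $\mathbf x\in\mathcal X$ between steps 1 and 2. This adds $n^{o(1)}$ queries and commits the oracle to $f$ before the random choices of step 2 are made.

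The proofs of Propositions 1 and 2 now compare only submitted queries, so they remain valid. Propositions 3 and 4 apply to the committed $f$. When the intervals are separated as in Proposition 4, step 4 succeeds wherever the oracle places the probe's score within its interval. Proposition 5 and the cost analysis therefore hold unchanged. ∎

## 5 The AUC Is the Safest Published Metric

We now suppose that the contestant knows $M$ and $n_1$ and sees numerical scores. We place no limit on running time. By the symmetry used for negative passes, we may assume $n_1\le n_0$.

Let $\mathcal Y(a,b)$ be the set of words with $a$ ones and $b$ zeros, ordered by $\preceq$. Its *levels* are the sets on which $h$ is constant. Their sizes are the numbers computed by Whitehill (2017), whose bijection identifies $\mathcal Y(a,b)$ with the lattice of partitions inside an $a\times b$ box. We use two published results.

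- **Stanley (1980).** A subset of this lattice with no chain of $r+1$ elements is no larger than the union of the $r$ largest levels.
- **Höglund (1978), specialized to consecutive integers.** Let $1\le a\le b$, and draw $a$ numbers without replacement from $\{1,\dots,a+b\}$. The distribution function of their sum is uniformly within $O(1/\sqrt a)$ of a normal one whose standard deviation is $\Theta(b\sqrt a)$.

Up to a sign and an additive constant, $h$ is the sum of the positions of the $1$s. So the second result applies to $h$ of a uniformly random word.

**Proposition 6.** *Let $M$ have resolution $1$, fix a query, and group the labelings in $\mathcal Y(n_1,n_0)$ by score. For every $r$, the $r$ largest groups contain at most as many labelings as they do for the AUC. In particular, for uniformly random labels, the AUC minimizes the entropy of one score.*

*Proof.* The words in one group form an antichain, so a union of $r$ groups has no chain of $r+1$ elements. For the AUC, the groups are the levels. Stanley's theorem gives the first claim. The second follows because entropy is Schur-concave. ∎

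To treat many queries, we turn this Sperner property into anti-concentration, in the manner of Erdős (1945) and Stanley (1980). Say that two labelings in $\mathcal Y(n_1,n_0)$ are at *distance* $d$ if they differ on $2d$ examples. Let $\kappa(d)$ be the probability that a uniformly random query gives them the same score. By symmetry, it is the same for all pairs at distance $d$.

**Proposition 7.** *There is an absolute constant $C$ such that every monotone metric of resolution $\Delta$ has $\kappa(d)\le C\Delta/(n\sqrt d)$ for $1\le d\le n_1$.*

*Proof.* We first bound the size of a level $\{h=t\}$ of $\mathcal Y(a,b)$, for $1\le a\le b$. Each word in the level admits $ab$ exchanges of a $1$ with a $0$, and each exchange gives a word with $|h-t|<a+b$. Each resulting word arises at most $a$ times: once we specify which of its $1$s was moved, the value $t$ determines where that $1$ came from. So the level is at most $1/b$ times as large as $\{|h-t|<a+b\}$.

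By Höglund's theorem, the latter set has density $O(1/\sqrt a)$. By Stanley's theorem, a subset with no chain of $\Delta+1$ elements therefore has density
$$O\big(\Delta/(b\sqrt a)\big).\tag{5}$$

Let $\mathbf y,\mathbf y'$ be at distance $d$, and let $\pi$ be uniformly random.

Suppose $d\le n/4$. Condition on the position of each example that is positive in $\mathbf y$. This fixes $M(\mathbf y_\pi)$. On the other $n_0$ positions, $\mathbf y'_\pi$ is uniform in $\mathcal Y(d,n_0-d)$, where $n_0-d\ge n/4\ge d$. A left-swap of this subword amounts to at least one left-swap of the whole word. So the subwords that produce a tie contain no chain of $\Delta+1$ elements, and (5) applies.

Suppose $d>n/4$. Condition on the position of each example on which the labelings agree. On the other $2d$ positions, $\mathbf y'_\pi$ is uniform in $\mathcal Y(d,d)$ and $\mathbf y_\pi$ is its complement. Any $\Delta$ or more left-swaps of this subword strictly decrease $M(\mathbf y'_\pi)-M(\mathbf y_\pi)$. So (5) applies with $a=b=d>n/4$. ∎

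**Theorem 3.** *Put $H=\log\binom n{n_1}$ and $\omega=n\sqrt{n_1}/\Delta$. Suppose that $n_1\to\infty$ and $\omega\ge(\log n)^2$, and fix $0<\varepsilon<1$.*

*(a) For every monotone metric of resolution $\Delta$ and every $\mathbf y$, the scores of $\lceil(1+\varepsilon)H/\log\omega\rceil$ independent uniformly random queries determine $\mathbf y$ with probability $1-o(1)$.*

*(b) The rounded AUC $M=-\lfloor h/\Delta\rfloor$ has resolution $\Delta$. Against it, every adaptive attack with $\lfloor(1-\varepsilon)H/\log\omega\rfloor$ queries recovers a uniformly random $\mathbf y\in\mathcal Y(n_1,n_0)$ with probability $o(1)$.*

*Proof.* Write $m=n_1$, and let $k$ be the number of queries. We have $H\ge m\log(n/m)\ge m$ and $\log\omega\le\frac32\log n$, so $k\to\infty$.

(a) Following Erdős and Rényi (1963), we show that the expected number of other compatible labelings tends to zero. A labeling at distance $d$ is compatible with probability $\kappa(d)^k$, and $\kappa(d)\le C\sqrt{m/d}/\omega$. Put $\delta=\omega^{-\varepsilon/2}$ and $d_0=\lceil4C^2m/\omega^2\rceil$, so that $\kappa(d)\le1/2$ for $d\ge d_0$. The following three ranges cover all $d$.

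**$d\ge\delta m$**: Here $\kappa(d)\le\omega^{-(1-\varepsilon/3)}$ for large $n$. The contribution is at most $2^{H-(1+\varepsilon)(1-\varepsilon/3)H}\le2^{-\varepsilon H/3}$.

**$d_0\le d<\delta m$**: There are at most $(en/(\delta m))^{2\delta m}$ such labelings. The logarithm of this number is at most $2\delta H(1+\log(e/\delta))=o(k)$. The contribution is at most $2^{o(k)-k}$.

**$1\le d<d_0$**: If this range is nonempty, then $d_0\le8C^2m/\omega^2$. Let $r=\lceil d_0/d\rceil$, so that $d_0\le rd\le2d_0\le m$. Two labelings at distance $rd$ are joined by $r$ steps of distance $d$, and a query that separates the ends must separate some step. Hence $\frac12\le1-\kappa(rd)\le r(1-\kappa(d))$, which gives $1-\kappa(d)\ge d/(4d_0)$. The contribution is at most $\sum_{d\ge1}n^{2d}e^{-kd/(4d_0)}$. This tends to zero because $k/d_0=\Omega(\omega^2/\log n)=\Omega((\log n)^3)$.

(b) We may fix the attack's random choices. We encode its transcript using the exponentiated-gradient predictor of Kivinen and Warmuth (1997). Hardt and Rothblum (2010) use the same potential for private query release.

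Let $\mu=\mathbf y/m$, which is a probability vector. Let $\rho_t\in[0,1]^n$ list the positions of the examples in query $t$, divided by $n$. The $t$th score specifies exactly which interval of a fixed grid of mesh $\eta=\Delta/(nm)$ contains $\langle\rho_t,\mu\rangle$.

Let $\nu_1$ be the uniform probability vector. Let $\xi_t$ be the index of the interval containing $\langle\rho_t,\mu\rangle$, minus the index of the interval containing $\langle\rho_t,\nu_t\rangle$. Then $|\langle\rho_t,\mu-\nu_t\rangle-\eta\xi_t|\le\eta$. Define the next probability vector by $\nu_{t+1}(i)\propto\nu_t(i)e^{\eta\xi_t\rho_t(i)}$. By Hoeffding's lemma,
$$\begin{aligned}\mathrm{KL}(\mu\|\nu_t)-\mathrm{KL}(\mu\|\nu_{t+1})&\ge\eta\xi_t\langle\rho_t,\mu-\nu_t\rangle-\tfrac18\eta^2\xi_t^2\\&\ge\eta^2\big(\tfrac78\xi_t^2-|\xi_t|\big)\ \ge\ \eta^2\big(\tfrac38\xi_t^2-\tfrac12\big).\end{aligned}$$
We have $\mathrm{KL}(\mu\|\nu_1)=\ln(n/m)$ and $\eta^{-2}=m\omega^2$. Summing over $t$ therefore gives
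$$\sum_t\xi_t^2=O(\omega^2H+k)=O(k\omega^2\log\omega).$$
By a volume bound, the number of such vectors in $\mathbb Z^k$ is at most
$$\big(O(\omega\sqrt{\log\omega})\big)^k\le2^{(1-\varepsilon+o(1))H}.$$
By induction on $t$, the vector $(\xi_1,\dots,\xi_k)$ determines all queries and scores, and hence the output. So the attack is correct on a vanishing fraction of the $2^H$ labelings. ∎

## 6 Summary & Future Work

The leak that Whitehill analyzed for the AUC follows from one property shared by all strictly monotone ranking metrics: left-swaps lower the score. That property alone lets a contestant extract $\Omega(\log n)$ labels per query in polynomial time, without knowing the metric or seeing a single numerical score. Among published metrics with a given resolution, in the range of Theorem 3, none resists longer to first order than the rounded AUC. An organizer who wants substantially more protection must leave this model, for example by adding noise, reporting much more coarsely, or withholding comparisons.

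Our results are asymptotic. The constants in Theorem 1 are far too large for practical use, and we have not tried to reduce them. Two further questions remain open. First, can an adaptive consistent oracle force more than $O(n/\log n)$ queries? Second, for balanced labels, Theorem 3 gives $O(n/\log n)$ queries up to resolution $n^{3/2-\varepsilon}$, whereas Theorem 1 does so only up to $n^{1-\varepsilon}$. Does keeping the metric secret help between these two scales?
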